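\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{fact}{Fact}
\newtheorem{result}{Result}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\vp}{\varphi}
\newcommand{\e}{\epsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\Cov}{Cov}

\title[Brown support of generalised elliptic matrices]{Sharp lower bounds on the Brown support of generalised elliptic matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider real random matrices whose entries are centred, have unit variance and bounded moments, and are independent apart from arbitrary correlations between transposed entries. Let $\rho$ and $\sigma^2$ be the limiting mean and variance of the row averages of these correlations. We show that the support of the Brown measure of any $*$-distribution limit reaches at least $1+\rho+\frac23\sigma^2$ on the real axis and $1-\rho+\frac23\sigma^2$ on the imaginary axis, and that its logarithmic capacity $C$ satisfies $C^4(C^2-1)\ge\sigma^2$. The coefficient of $\sigma^2$ is optimal in each bound. The Brown measure is an elliptic law, and independent copies are asymptotically free, exactly when $\sigma=0$. For entries with uniformly bounded densities, the first two bounds also hold asymptotically for the extreme eigenvalues.
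\end{abstract}

\maketitle

\section{Introduction}

The \textit{elliptic law} goes back to Girko \cite{girko} and to Sommers, Crisanti, Sompolinsky and Stein \cite{sommers}. See \cite{nguyen} for a general version. It concerns matrices in which every pair of transposed entries has the same correlation $\rho$. After scaling, their eigenvalues fill the ellipse $\mathcal E_\rho$ with semi-axes $1+\rho$ and $1-\rho$. The number $1+\rho$ is therefore the stability threshold of a linear system coupled by such a matrix.

Adhikari and Bose \cite{AB} showed that independent elliptic matrices converge in $*$-distribution to free elliptic elements. They also considered \textit{generalised elliptic matrices}, where the correlation of the $(i,j)$th and $(j,i)$th entries depends on $|i-j|$. For these they gave a condition for $*$-convergence. They did not study the Brown measure of the limit, and they expected freeness to fail. We ask how far the elliptic picture extends, and how small the support of the Brown measure can be when it does not. We allow every pattern of correlations with values in $[-1,1]$.

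Self-consistent equations for such matrices were derived in the physics literature \cite{kuczala}. Erd\H{o}s, Kr\"uger and Renfrew \cite{EKR} gave a rigorous outer bound for the spectrum when the correlations are piecewise H\"older continuous and bounded away from $\pm1$. An outer bound does not show that eigenvalues are present anywhere. Han and Song \cite{hansong} proved the elliptic law for symmetric doubly stochastic variance profiles, with one common correlation. The work closest to ours is that of Poley, Galla and Baron \cite{PGB}. Let $\rho$ and $\sigma^2$ be the mean and the variance of the row averages of the correlations. By a replica calculation, expanded to second order around a constant pattern, they obtained the right edge $1+\rho+\frac{5-\rho}{2}\sigma^2$. So uniformly small perturbations push the edge outwards.

We prove an inequality of this kind with no smallness, regularity or sign condition. The support of the Brown measure always contains a real point at or beyond $1+\rho+\frac23\sigma^2$, and a similar statement holds on the imaginary axis. See Theorem \ref{thm:axes}. Our second bound involves all directions at once. Each $\mathcal E_\rho$ has logarithmic capacity one. We show that this is the least possible value, with an explicit gain when $\sigma>0$. See Theorem \ref{thm:cap}.

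The coefficients of $\sigma^2$ in these bounds cannot be increased. In particular the formula of \cite{PGB} is not a lower bound for general patterns, even when $\sigma$ is small. Moreover, in each direction other than those of the axes, the support can fall short of $\mathcal E_\rho$. See Theorem \ref{thm:sharp}. It follows from the bounds that the support fits inside one of the ellipses only if $\sigma=0$. This is also the exact range in which the limit is elliptic and independent copies are asymptotically free (Theorem \ref{thm:free}). When the entries have uniformly bounded densities, we transfer Theorem \ref{thm:axes} to the eigenvalues (Theorem \ref{thm:eig}).

The proofs start from the observation that the equation of \cite{EKR} has a holomorphic solution on the whole unbounded component of the complement of the support. We obtain it from a lower bound for the regularised density. Differentiating the Dyson equation to bound the density is an idea used by Alt and Kr\"uger \cite{altkruger} for circular-type matrices. Collins, Kitagawa, Miyagawa, Yuan and Zhong \cite{collins} showed that harmonicity of the potential forces invertibility for polynomials in free semicircular elements. Our Lemma \ref{lem:hol} is in the same spirit, for elements with a continuum of row types.

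Section \ref{sec:pre} collects the definitions and the facts that we quote, and Section \ref{sec:main} contains the statements. Theorems \ref{thm:axes}, \ref{thm:cap} and \ref{thm:sharp} are proved in Sections \ref{sec:axes}, \ref{sec:cap} and \ref{sec:sharp}. Section \ref{sec:matrices} deals with Theorems \ref{thm:free} and \ref{thm:eig}.

\section{Preliminaries}\label{sec:pre}

We write $L^p$ for the complex space $L^p[0,1]$, and put $\av f=\int_0^1f$ and $\av{f,h}=\av{\bar fh}$. A function also denotes the operator of multiplication by it. We write $\partial=\partial/\partial z$ and $\bar\partial=\partial/\partial\bar z$.

A \textit{kernel} is a symmetric measurable function $T:[0,1]^2\to[-1,1]$. We identify it with its integral operator, so that $\|Tf\|_\infty\le\|f\|_1$. It is \textit{Toeplitz} if $T(x,y)$ is a continuous function of $|x-y|$. Put
$$
d=T1,\qquad \rho=\rho(T)=\av d,\qquad \sigma^2=\sigma^2(T)=\av{(d-\rho)^2}.
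$$
Bessel's inequality in $L^2([0,1]^2)$, applied to $T$ and the orthogonal functions $1$, $d(x)-\rho$ and $d(y)-\rho$, gives
\begin{equation}\label{eq:bessel}
\rho^2+2\sigma^2\le1,\qquad\text{and hence}\qquad \sigma^2\le1-|\rho|.
\end{equation}

The \textit{density} of a finite forest $\mathsf F$ in $T$ is $\hom(\mathsf F,T)=\int\prod_{\{u,v\}}T(x_u,x_v)\prod_udx_u$, where the first product is over the edges. We write $T_n\to T$ if all these densities converge. Then $\rho(T_n)\to\rho(T)$ and $\sigma(T_n)\to\sigma(T)$.

\begin{fact}\label{ft:compact}
Every sequence of kernels has a subsequence which converges to a kernel.
\end{fact}

This is the compactness theorem of \cite{lovasz}, applied to $(1+T_n)/2$.

Let $s_+$ and $s_-$ be $L^\infty$-valued semicircular elements, free over $L^\infty$, whose covariance maps have the integral kernels $(1+T)/2$ and $(1-T)/2$. They lie in a von Neumann algebra with a conditional expectation $E$ onto $L^\infty$, and $\vp=\av{E(\cdot)}$ is a faithful trace \cite{shl96,shl99}. We call $e=e_T=s_++is_-$ the \textit{generalised elliptic element} with kernel $T$. For $f\in L^\infty$,
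$$
E(efe^*)=E(e^*fe)=\av f,\qquad E(efe)=E(e^*fe^*)=Tf.
$$
The elements $-e_T$ and $e_T^*$ have the $*$-distribution of $e_T$, and $ie_T$ has that of $e_{-T}$.

Let $\mu_T$ be the Brown measure \cite{brown} of $e_T$. Let $K_T$ be its support and $G(z)=\int(z-\lambda)^{-1}d\mu_T(\lambda)$ its Cauchy transform. If $T\equiv\rho$, then $e_T$ is the elliptic element with parameter $\rho$, and $\mu_T$ is the \textit{elliptic law} on $\mathcal E_\rho$. This law is uniform for $|\rho|<1$ (see \cite{biane}) and is a semicircle law on a segment for $|\rho|=1$.

For $\eta>0$ and $z\in\C$, put $y=z-e_T$ and
$$
g_\eta(z)=E\big(y^*(yy^*+\eta^2)^{-1}\big),\qquad
t_\eta(z)=\eta+\eta\,\vp\big((yy^*+\eta^2)^{-1}\big),\qquad
p_\eta=\frac1\pi\bar\partial\av{g_\eta}.
$$
These depend smoothly on $z$.

\begin{fact}\label{ft:reg}
We have $p_\eta\ge0$. As $\eta\downarrow0$, $p_\eta\to\mu_T$ in the sense of distributions and $\av{g_\eta}\to G$ in $L^1_{\rm loc}(\C)$.
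\end{fact}

Indeed, $\av{g_\eta}=\partial\vp(\log(yy^*+\eta^2))$. The functions $\vp(\log(yy^*+\eta^2))$ are subharmonic and decrease to $2\int\log|z-\lambda|\,d\mu_T(\lambda)$ \cite[Chapter 11]{mingo}. So their gradients converge in $L^1_{\rm loc}$ \cite[Section 3.2]{hormander}.

\begin{fact}[Dyson equation]\label{ft:dyson}
The pair $(g_\eta(z),t_\eta(z))$ is the only solution $(g,t)\in L^\infty\times(0,\infty)$ of
\begin{equation}\label{eq:dyson}
g=r^2\bar w,\quad t=\eta+t\av{r^2},\qquad\text{where}\quad w=z-Tg,\quad r=(|w|^2+t^2)^{-1/2}.
\end{equation}
\end{fact}

To see this, let $H=\left(\begin{smallmatrix}0&e\\e^*&0\end{smallmatrix}\right)$ and $Z=\left(\begin{smallmatrix}i\eta&z\\\bar z&i\eta\end{smallmatrix}\right)$. Then $M=E((Z-H)^{-1})$ is the only solution with strictly negative imaginary part of $M^{-1}=Z-E(HMH)$. See \cite{helton} and \cite[Chapters 9 and 10]{mingo}. Since $\vp$ is a trace, the right side is $\left(\begin{smallmatrix}it&w\\\bar w&it\end{smallmatrix}\right)$. Inverting this matrix gives \eqref{eq:dyson}.

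We call $g\in L^2$ an \textit{admissible solution at $z$} if
\begin{equation}\label{eq:adm}
g\,(z-Tg)=1\ \text{ a.e.}\qquad\text{and}\qquad\|g\|_2\le1.
\end{equation}
The first condition is the extraspectral Dyson equation of \cite{EKR}.

Finally, we need some properties of logarithmic capacity. They can be found in \cite[Chapters 4 and 5]{ransford}.

\begin{fact}\label{ft:cap}
Capacity is monotone, and is continuous along decreasing sequences of compact sets. We have $\cp\mathcal E_\rho=1$, and $\cp\{|P|\le R\}=R^{1/k}$ for a monic polynomial $P$ of degree $k$. Let $K$ be the closed $\delta$-neighbourhood of a nonempty compact set. Then the unbounded component of $\C\setminus K$ carries a harmonic function $\mathcal G$ which tends to $0$ at its finite boundary and equals $\log|z|-\log\cp K+o(1)$ at infinity.
\end{fact}

\section{Main results}\label{sec:main}

We work with the following matrices. Their entries may depend on $n$.

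\begin{assumption}\label{assu}
$A_n=(a_{ij})$ is a real $n\times n$ matrix. The diagonal entries and the pairs $(a_{ij},a_{ji})$, $i<j$, are independent. Each entry has mean zero and variance one, and the moments of each order are bounded uniformly in $i,j,n$.
\end{assumption}

Put $\bar A_n=A_n/\sqrt n$, $\vp_n=\frac1n\E\Tr$ and $\rho_{ij}=\E[a_{ij}a_{ji}]$. Let $T_n$ be the kernel which equals $\rho_{ij}$ on the $(i,j)$th square of side $1/n$. Suppose $T_n\to T$, and let $A_n^{(1)},A_n^{(2)},\ldots$ be independent copies of $A_n$. The moment computations in \cite[Sections 4 and 5]{AB} use only the boundedness of the correlations. They show that odd mixed moments tend to zero and that
\begin{equation}\label{eq:moments}
\vp_n\big(\bar A_n^{(\tau_1)\e_1}\cdots\bar A_n^{(\tau_{2k})\e_{2k}}\big)\longrightarrow\sum_\pi\hom(\mathsf F_\pi,T),\qquad \e_j\in\{1,*\}.
\end{equation}
Here $\pi$ runs over the non-crossing pairings with $\tau_r=\tau_s$ for all $(r,s)\in\pi$. The forest $\mathsf F_\pi$ is obtained from the plane tree of $\pi$ by keeping the edges $(r,s)$ with $\e_r=\e_s$. For a single copy the right side is a $*$-moment of $e_T$. By Fact \ref{ft:compact}, every $*$-distribution limit of $\bar A_n$ is therefore of the form $e_T$.

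Our main theorem compares $K_T$ with $\mathcal E_\rho$ along the two axes.

\begin{theorem}\label{thm:axes}
For every kernel $T$, the set $K_T$ contains points $\pm b_1$ and $\pm ib_2$, where $b_1,b_2$ are real and
$$
b_1\ge1+\rho+\tfrac23\sigma^2,\qquad b_2\ge1-\rho+\tfrac23\sigma^2.
$$
\end{theorem}

\noindent The ellipses are also extremal for capacity.

\begin{theorem}\label{thm:cap}
For every kernel $T$, the capacity $C=\cp K_T$ satisfies $C\ge1$ and
$$
C^4(C^2-1)\ge\sigma^2.
$$
\end{theorem}

\noindent Neither the constants nor the choice of directions can be improved.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[{\bf(i)}] For every $c>\frac23$ there is a kernel with $K_T\subset\{|z|<1+\rho+c\sigma^2\}$.
\item[{\bf(ii)}] For every $c>1$ there is a Toeplitz kernel with $C^4(C^2-1)<c\sigma^2$.
\item[{\bf(iii)}] For every real $\theta\notin\frac\pi2\mathbb Z$ there is a Toeplitz kernel with
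$$
\max_{z\in K_T}\Re(e^{-i\theta}z)<\max_{z\in\mathcal E_{\rho(T)}}\Re(e^{-i\theta}z).
$$
\end{enumerate}
\end{theorem}

Replacing $T$ by $-T$ in {\bf(i)} shows that the bound for $b_2$ is optimal too. All the kernels that we construct arise from Gaussian matrices with $\rho_{ij}=T(i/n,j/n)$ for $i\neq j$. Those in {\bf(i)} are not Toeplitz, and we do not claim that $\frac23$ is optimal within the Toeplitz class.

We can now say exactly when the elliptic picture survives.

\begin{theorem}\label{thm:free}
Let $A_n$ satisfy Assumption \ref{assu} with $T_n\to T$. The following are equivalent.
\begin{enumerate}
\item[{\bf(a)}] $\sigma(T)=0$.
\item[{\bf(b)}] $\bar A_n$ converges in $*$-distribution to an elliptic element.
\item[{\bf(c)}] Independent copies of $\bar A_n$ are asymptotically free.
\item[{\bf(d)}] $\mu_T$ is an elliptic law.
\item[{\bf(e)}] $K_T\subset\mathcal E_{\rho'}$ for some $\rho'\in[-1,1]$.
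\item[{\bf(f)}] $\cp K_T\le1$.
\end{enumerate}
\end{theorem}

The equivalence of {\bf(a)}, {\bf(b)} and {\bf(c)} is the elementary part. It is the counterpart of the known criterion for band matrices and operator-valued semicircular elements \cite{shl96,nica}.

\begin{remark}
Two kinds of correlation patterns appear in \cite{AB}, and they behave differently.
\begin{enumerate}
\item[{\bf(I)}] Let $\rho_{ij}=f(|i-j|/n)$ for $i\ne j$, with $f$ continuous. Then $T(x,y)=f(|x-y|)$ and $d'(x)=f(x)-f(1-x)$. So {\bf(a)} holds if and only if $f(x)=f(1-x)$ for all $x$.
\item[{\bf(II)}] Let $\rho_{ij}=c_{|i-j|}$ for $i\ne j$, where $(c_k)$ does not depend on $n$, and suppose $\vp_n(\bar A_n^2)\to\rho$. Let $S$ be the piecewise linear interpolation of the partial sums of $(c_k)$. Then $\vp_n(\bar A_n^2)=2n^{-2}\int_0^nS+O(1/n)$. The functions $S(nx)/n$ are $1$-Lipschitz on $[0,1]$, and their primitives converge to $\rho x^2/2$. So they converge uniformly to $\rho x$, and the row averages $(S(i-1)+S(n-i)+1)/n$ converge uniformly to $\rho$. Thus, for a fixed sequence, $*$-convergence already forces {\bf(a)}--{\bf(f)}.
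\end{enumerate}
\end{remark}

\noindent The last theorem concerns the eigenvalues, and does not assume that $T_n$ converges.

\begin{theorem}\label{thm:eig}
Let $A_n$ satisfy Assumption \ref{assu}, and suppose that the individual entries have densities bounded uniformly in $i,j,n$. Then for every $\e>0$, with probability tending to one, the eigenvalues $\lambda_j$ of $\bar A_n$ satisfy
\begin{align*}
\max_j\Re\lambda_j&\ge1+\rho(T_n)+\tfrac23\sigma^2(T_n)-\e,\\
\max_j\Im\lambda_j&\ge1-\rho(T_n)+\tfrac23\sigma^2(T_n)-\e.
\end{align*}
\end{theorem}

\noindent No joint density is required, so the values $\rho_{ij}=\pm1$ are allowed.

\section{Proof of Theorem \ref{thm:axes}}\label{sec:axes}

The theorem rests on two lemmas, which are proved after it. Let $\Omega$ be the unbounded component of $\C\setminus K_T$.

\begin{lemma}\label{lem:hol}
There is a holomorphic map $g:\Omega\to L^1$ such that $g(z)$ is an admissible solution at $z$ for every $z\in\Omega$. The function $g(z)$ is real for real $z>2$, and $g(z)=z^{-1}+dz^{-3}+O(|z|^{-4})$ in $L^\infty$ as $z\to\infty$.
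\end{lemma}

\begin{lemma}\label{lem:ineq}
If there is a positive admissible solution at a real point $b\le2$, then $b\ge1+\rho+\frac23\sigma^2$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:axes}]
Put $b_*=1+\rho+\frac23\sigma^2$. By \eqref{eq:bessel}, $b_*\le2$. Suppose that $K_T$ does not meet $[b_*,\infty)$. Then $[b,\infty)\subset\Omega$ for some $b<b_*$.

Take $g$ from Lemma \ref{lem:hol}. For each $x\in[0,1]$, the function $w_x(z)=z-(Tg(z))(x)$ is holomorphic on $\Omega$. By \eqref{eq:adm}, $\int_0^1|w_x(z)|^{-2}dx\le1$ for every $z\in\Omega$. By Fubini's theorem, $|w_x|^{-2}$ is locally integrable on $\Omega$ for almost every $x$. This is impossible near a zero of a holomorphic function. So $w_x$ has no zero in $\Omega$, for almost every $x$.

Now $w_x$ is real and positive on $(2,\infty)$. By analytic continuation it is real on $[b,\infty)$, and so it stays positive there. Thus $g(b)$ is a positive admissible solution, which contradicts Lemma \ref{lem:ineq}. This produces $b_1$. The other three points come from $K_T=-K_T$ and $K_{-T}=iK_T$.
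\end{proof}

For Lemma \ref{lem:hol} we need to know that $t_\eta$ is small wherever there is no Brown measure.

\begin{lemma}\label{lem:density}
For $|z|\le R$ and $0<\eta\le1$ we have $0\le t_\eta-\eta\le1$ and $(t_\eta-\eta)^2\le C_R\,p_\eta$, where $C_R$ depends only on $R$.
\end{lemma}

\begin{proof}
We use the notation of \eqref{eq:dyson}, and put $N=\av{r^2}=1-\eta/t<1$. Since $|g|\le r$ and $tr\le1$, we have $|Tg|\le1$ and $t-\eta=\av{tr^2}\le\av r\le1$. Hence $t\le2$ and $r\ge c:=((R+1)^2+4)^{-1/2}$.

Let $F=rTr$. This operator is self-adjoint on $L^2$, and its Hilbert--Schmidt norm is at most $N$. Put
$$
\omega=rw,\qquad\xi=r^{-1}\partial\bar g,\qquad\zeta=r^{-1}\partial g,\qquad\phi=-\partial\log r^2,
$$
and let $W=\omega-F\bar\omega$. Then $1-|\omega|^2=t^2r^2$ and $\|W\|\le2$. We have $r\partial w=r-F\zeta$ and $r\partial\bar w=-F\xi$. Differentiating $\bar g=r^2w$ and $g=r^2\bar w$ gives
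$$
\xi=r-F\zeta-\omega\phi,\qquad\zeta=-F\xi-\bar\omega\phi.
$$
Eliminating $\zeta$, we get
\begin{equation}\label{eq:r}
r=(1-F^2)\xi+W\phi.
\end{equation}
Next,
$$
\phi=r^2\partial(|w|^2+t^2)=\bar\omega(\xi+\omega\phi)-\omega F\xi+2r^2t\,\partial t,
$$
while $t(1-N)=\eta$ gives $(1-N)\partial t=-t\av{r^2\phi}$. Therefore
$$
W^*\xi=(\bar\omega-\omega F)\xi=t^2r^2\Big(\phi+\frac{2\av{r^2\phi}}{1-N}\Big).
$$
Since $\pi p_\eta=\av{\bar\partial g}=\av{\xi,r}$, the inner product of $\xi$ with \eqref{eq:r} yields
$$
\pi p_\eta=\av{\xi,(1-F^2)\xi}+t^2\|r\phi\|_2^2+\frac{2t^2|\av{r^2\phi}|^2}{1-N}.
$$
All three terms are nonnegative. As $0\le1-F^2\le1$, it follows that $\|(1-F^2)\xi\|_2^2\le\pi p_\eta$ and $c^2t^2\|\phi\|_2^2\le\pi p_\eta$. Now \eqref{eq:r} gives
$$
t-\eta=tN\le t\|r\|_2\le(2+2/c)\sqrt{\pi p_\eta}.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hol}]
We first find an admissible solution at each $z\in\Omega$. By Fact \ref{ft:reg}, $p_\eta\to0$ in $L^1_{\rm loc}(\Omega)$. By Lemma \ref{lem:density}, $t_\eta\to0$ in $L^2_{\rm loc}(\Omega)$. Also $\av{g_\eta}\to G$ in $L^1_{\rm loc}$, and $G$ is continuous on $\Omega$. So there are $z_j\to z$ and $\eta_j\to0$ such that the corresponding solutions of \eqref{eq:dyson} satisfy $t_j\to0$ and $\av{g_j}\to G(z)$.

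Since $\|g_j\|_2\le1$, we may assume that $g_j\to g$ weakly in $L^2$. Then $w_j=z_j-Tg_j$ converges pointwise to $w=z-Tg$. Fatou's lemma gives $\av{|w|^{-2}}\le\liminf\av{r_j^2}\le1$. Hence $w\ne0$ and $g_j\to1/w$ almost everywhere, so $g=1/w$. We have found an admissible solution $g=g(z)$ with
\begin{equation}\label{eq:mean}
\av{g(z)}=G(z).
\end{equation}

If $g$ and $\tilde g$ are admissible solutions at $z$ and $\tilde z$, and $q=g\tilde g$, then
\begin{equation}\label{eq:diff}
(1-qT)(g-\tilde g)=(\tilde z-z)q.
\end{equation}
For real $z>2$, take $\tilde z=z$ and $\tilde g=\bar g$. Then $|q|\le(z-1)^{-2}<1$, so $g=\bar g$. The expansion at infinity follows by iterating $g=1/(z-Tg)$, starting from $|Tg|\le1$. To prove holomorphy we distinguish two cases, according to the norm of $T$ on $L^2$.

\medskip
\noindent{\bf Case I:} $\|T\|<1$. Then $\Tr T^4\le\|T\|^2\Tr T^2<1$. Let $|z|,|\tilde z|\le R$ and $h=|q|^{1/2}$. We have $\|h\|_2\le1$ and $h\ge(R+1)^{-1}$. Put $\Theta=T(x_1,x_2)T(x_2,x_3)T(x_3,x_4)T(x_4,x_1)$. Since $\Theta\le1$,
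\begin{align*}
\|hTh\|^4\le\Tr(hTh)^4&=\|h\|_2^8-\int(1-\Theta)\prod_{j=1}^4h(x_j)^2\,dx_j\\
&\le1-(R+1)^{-8}(1-\Tr T^4)=:\vartheta^4<1.
\end{align*}
With $U=q/|q|$ we have $(qT)^k=hU(hThU)^{k-1}hT$. The maps $hT:L^1\to L^2$ and $hU:L^2\to L^1$ are contractions. So $(qT)^k$ has norm at most $\vartheta^{k-1}$ on $L^1$, and $(1-qT)^{-1}$ is bounded on $L^1$ uniformly for $|z|,|\tilde z|\le R$.

By \eqref{eq:diff}, $g(\tilde z)\to g(z)$ in $L^1$ as $\tilde z\to z$. Split $g(z)$ into a bounded part and a part which is small in $L^2$. Since $\|g(\tilde z)\|_2\le1$, this shows that $q\to g(z)^2$ in $L^1$. Then $qT\to g(z)^2T$ in operator norm on $L^1$. By \eqref{eq:diff} again, the difference quotients of $g$ converge in $L^1$.

\medskip
\noindent{\bf Case II:} $\|T\|=1$. The Hilbert--Schmidt norm of $T$ is at most one, so $T$ has rank one and $|T|=1$ almost everywhere. Thus $T(x,y)=\varepsilon s(x)s(y)$, where $\varepsilon$ and $s$ take values in $\{\pm1\}$. Put $\beta(z)=\av{sg(z)}$, so that $g=1/(z-\varepsilon\beta s)$. Multiply the equation in \eqref{eq:adm} by $s$ and integrate. By \eqref{eq:mean},
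$$
\beta(z)\,(z-\varepsilon G(z))=\av s.
$$
If $\av s\ne0$, then $\beta$ is holomorphic on $\Omega$, and so is $g$. If $\av s=0$, then $g(z)=1/z$ off the discrete zero set of $z-\varepsilon G(z)$. This forces $|z|\ge1$ on $\Omega$. As $T1=0$, we may then take $g(z)=1/z$ on all of $\Omega$.
\end{proof}

Lemma \ref{lem:ineq} is obtained by integrating the following elementary inequality.

\begin{lemma}\label{lem:point}
Let $0\le\ell\le1$, $-1<k\le2$, $|v|\le\ell$ and $k-v\le2$. Put $\psi=k/(1+k)$. Then
$$
f:=\Big(\frac32+\frac43\ell\Big)\psi\,(2k-v)-(k-v)^2-\frac{17}6\ell|\psi|-\frac{31}{18}\ell^2\psi+\frac{43}{18}\ell^2\ge0.
$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:ineq}]
Let $g$ be the positive solution. Put
$$
\psi=1-g,\qquad k=\frac1g-1,\qquad v=T\psi,\qquad\ell=\|\psi\|_1,\qquad\Delta=b-1-\rho.
$$
Then $\psi=k/(1+k)$, $|v|\le\ell$ and $\av\psi\ge0$. Since $0<1/g=b-Tg\le3$, we have $-1<k\le2$. From $d=Tg+T\psi$ we get
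$$
k-v=b-1-d\le2,\qquad\av{k-v}=\Delta,\qquad\av{(k-v)^2}=\Delta^2+\sigma^2.
$$
The symmetry of $T$ gives $\av v=\av{\psi d}=(b-1)\av\psi-\av{\psi(k-v)}$. As $k=\psi+k\psi$,
\begin{equation}\label{eq:Delta}
\Delta=\av k-\av v=(2-b)\av\psi+\av{\psi(2k-v)}\ge\av{\psi(2k-v)}.
\end{equation}

By the Cauchy--Schwarz inequality, $\ell^2\le\av g\av{\psi^2/g}\le\av{k\psi}$. Also $|\av{\psi v}|\le\ell^2$. So \eqref{eq:Delta} gives $\Delta\ge\ell^2$, which is enough if $\ell>1$.

If $\ell\le1$, we integrate Lemma \ref{lem:point} over $[0,1]$. Using \eqref{eq:Delta} and $\av\psi\ge0$, we obtain
$$
0\le\Big(\frac32+\frac43\ell\Big)\Delta-\Delta^2-\sigma^2-\frac49\ell^2=\frac32\Delta-\sigma^2-\Big(\Delta-\frac23\ell\Big)^2.
$$
Therefore $\Delta\ge\frac23\sigma^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:point}]
The function $f$ is concave in $v$. So we only need to check the endpoints $v=\ell$ and $v=\max(-\ell,k-2)$. Put $\kappa=|k|$ and $Q=2(\kappa-\frac56\ell)^2$. For $v=\pm\ell$, expansion gives
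$$
(1+k)f=\begin{cases}
P_1:=Q-\kappa^3+\frac23\kappa^2\ell+\kappa\ell^2&\text{if }k\ge0,\ v=-\ell,\\[2pt]
P_2:=Q-\kappa^3+\frac{14}3\kappa^2\ell-\frac53\kappa\ell^2+\kappa\ell&\text{if }k\ge0,\ v=\ell,\\[2pt]
P_3:=Q+\kappa^3+\frac{14}3\kappa^2\ell+\frac53\kappa\ell^2&\text{if }k<0,\ v=\ell,\\[2pt]
P_4:=Q+\kappa^3+\frac23\kappa^2\ell+\kappa\ell(1-\ell)&\text{if }k<0,\ v=-\ell.
\end{cases}
$$
Clearly $P_3,P_4\ge0$. If $\kappa+\ell\le2$, then
$$
Q\ge(\kappa+\ell)\big(\kappa-\tfrac56\ell\big)^2=\kappa^3-\tfrac23\kappa^2\ell-\tfrac{35}{36}\kappa\ell^2+\tfrac{25}{36}\ell^3.
$$
So $P_1\ge\frac{25}{36}\ell^3$, and
$$
P_2=P_1+\ell\big(\kappa+4\kappa^2-\tfrac83\kappa\ell\big)\ge\ell\big(2\kappa-\tfrac56\ell\big)^2\ge0.
$$

Now let $k>2-\ell$, so that $k>1$. At the endpoint $v=\ell$,
$$
P_2=(2-k)k^2+k\ell\big(\tfrac{14}3k-\tfrac73-\tfrac53\ell\big)+\tfrac{25}{18}\ell^2\ge0.
$$
At the endpoint $v=k-2$,
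$$
f=\psi\Big[\big(\tfrac32+\tfrac43\ell\big)(k+2)-\tfrac{17}6\ell-\tfrac{31}{18}\ell^2\Big]-4+\tfrac{43}{18}\ell^2.
$$
For $k\ge1$, both $\psi$ and the bracket are positive and increasing in $k$. So $f$ is at least its value at $k=2-\ell$, $v=-\ell$. That value is nonnegative by the bound on $P_1$.
\end{proof}

\section{Proof of Theorem \ref{thm:cap}}\label{sec:cap}

We apply the classical Green function form of the Schwarz lemma to two coordinates of the map in Lemma \ref{lem:hol}.

\begin{proof}[Proof of Theorem \ref{thm:cap}]
Suppose first that $\sigma=0$. Integrating out the leaves one at a time shows that a forest with $j$ edges has density $\rho^j$. So $e_T$ has the $*$-distribution of an elliptic element, and $C=1$.

Now let $\sigma>0$. With $g$ as in Lemma \ref{lem:hol}, put
$$
f_1(z)=\av{g(z)},\qquad f_2(z)=\sigma^{-1}\av{(d-\rho)g(z)}.
$$
These are holomorphic on $\Omega$, and $|f_1|^2+|f_2|^2\le1$ by Bessel's inequality. At infinity $f_1\sim z^{-1}$ and $f_2\sim\sigma z^{-3}$.

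Let $K_\delta$ be the closed $\delta$-neighbourhood of $K_T$, and let $C_\delta=\cp K_\delta$. Let $\Omega_\delta\subset\Omega$ be the unbounded component of its complement, and take $\mathcal G$ from Fact \ref{ft:cap}. Put
$$
\Lambda=C_\delta^{-2}+\sigma^2C_\delta^{-6},\qquad\alpha_1=C_\delta^{-2}/\Lambda,\qquad\alpha_2=\sigma^2C_\delta^{-6}/\Lambda.
$$
The function
$$
u=\alpha_1\log\frac{|f_1|^2}{\alpha_1}+\alpha_2\log\frac{|f_2|^2}{\alpha_2}+(2\alpha_1+6\alpha_2)\,\mathcal G
$$
is subharmonic on $\Omega_\delta$. Near infinity it is harmonic and tends to $\log\Lambda$, so it extends subharmonically to $\Omega_\delta\cup\{\infty\}$. By concavity of the logarithm, the sum of its first two terms is at most $\log(|f_1|^2+|f_2|^2)\le0$. So $\limsup u\le0$ at the boundary, and the maximum principle gives $\Lambda\le1$. This says that $C_\delta\ge1$ and $C_\delta^4(C_\delta^2-1)\ge\sigma^2$. Finally $C_\delta\to C$ as $\delta\downarrow0$.
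\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}

The examples require outer bounds for $K_T$. We use the following partial converse of Lemma \ref{lem:hol}, which is a Brown measure version of the criterion in \cite{EKR}. Its proof closes the section.

\begin{lemma}\label{lem:out}
If there is a bounded admissible solution $g_0$ at $z_0$ with $\|g_0\|_2<1$, then $z_0\notin K_T$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
{\bf(i)} Let $0<\delta<\frac12$ and $m=1-2\delta$. Let $s=-1$ on $[0,\delta]$ and $s=1$ elsewhere, and put $T(x,y)=s(x)s(y)$. This kernel describes a Wigner matrix in which a fraction $\delta$ of the rows have changed sign, the pseudo-Hermitian model of \cite{feinberg}. We have $\rho=m^2$ and $\sigma^2=m^2(1-m^2)$.

Let $|z|=R\ge2-\frac43\delta$, and put
$$
h_z(\beta)=\frac{1-\delta}{z-\beta}-\frac{\delta}{z+\beta}=\frac{mz+\beta}{z^2-\beta^2}.
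$$
For $|\beta|\le R-1$ we have
$$
|h_z(\beta)|\le h_R(R-1)=1-\delta-\frac\delta{2R-1}\le R-1.
$$
The last inequality is clear for $R\ge2$, and it follows from $2R-1\le3$ for $R\le2$. By Brouwer's theorem, $h_z$ has a fixed point $\beta$ in this disc. Then $g=1/(z-\beta s)$ satisfies $Tg=\beta s$, and
$$
\|g\|_2^2=\frac{|z|^2+|\beta|^2+2m\Re(z\bar\beta)}{|z^2-\beta^2|^2}\le1-\delta+\frac{\delta}{(2R-1)^2}<1.
$$
Here we bounded the fraction by its value at $z=R$, $\beta=R-1$. By Lemma \ref{lem:out}, $K_T\subset\{|z|<2-\frac43\delta\}$. This proves {\bf(i)}, because
$$
\frac{2-\frac43\delta-1-\rho}{\sigma^2}=\frac{\frac83\delta-4\delta^2}{4\delta(1-\delta)(1-2\delta)^2}\longrightarrow\frac23\qquad\text{as }\delta\to0.
$$

\medskip
For the other two parts we need a second-order expansion, which is a rigorous form of a special case of the one in \cite{PGB}. Fix $|\rho|<1$. For small $\e>0$ put
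$$
T=\rho+\e S,\qquad S(x,y)=|x-y|-\tfrac13,\qquad s=S1=x^2-x+\tfrac16.
$$
This is a Toeplitz kernel. Since $\av s=0$, its mean is $\rho$ and $\sigma^2=\e^2\av{s^2}>0$.

Write $z=\gamma^{-1}+\rho\gamma$, $q=\gamma^2$ and $g=\gamma h$. The equation in \eqref{eq:adm} becomes
$$
1/h=1+\rho q-\rho q\av h-\e qSh.
$$
At $\e=0$ it has the solution $h=1$. The linearisation there is $f\mapsto f-\rho q\av f$, which is invertible if $\rho q\ne1$. By the implicit function theorem there is a solution $h=1+\e h_1+\e^2h_2+O(\e^3)$ in $L^\infty$, uniformly for $q$ in compact subsets of $\{\rho q\ne1\}$. Comparing coefficients gives
$$
h_1=qs,\qquad h_2=h_1^2+\rho q\av{h_2}+qSh_1,\qquad\av{h_2}=\frac{2q^2\av{s^2}}{1-\rho q}.
$$
Therefore
\begin{equation}\label{eq:expand}
\|g\|_2^2=|\gamma|^2\big(1+\sigma^2B(q)+O(\e^3)\big),\qquad B(q)=|q|^2+4\Re\frac{q^2}{1-\rho q}.
\end{equation}

\medskip
\noindent{\bf(ii)} Take $\rho=0$, so that $q=z^{-2}$. Let $z\in K_T$ with $|z^4-8\sigma^2|\ge1$. Then $|q|^2\le1+O(\e^2)$. By Lemma \ref{lem:out}, $\|g\|_2\ge1$. So \eqref{eq:expand} gives
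\begin{align*}
|z^4-8\sigma^2|&\le|z^4-8\sigma^2|\,\|g\|_2^4=|1-8\sigma^2q^2|\big(1+2\sigma^2B(q)+O(\e^3)\big)\\
&=1+2\sigma^2|q|^2+O(\e^3)\le1+2\sigma^2+O(\e^3).
\end{align*}
Thus $K_T$ lies in the set $\{|z^4-8\sigma^2|\le1+2\sigma^2+O(\e^3)\}$. By Fact \ref{ft:cap}, $C^4\le1+2\sigma^2+O(\e^3)$. Hence $C^4(C^2-1)\le(1+O(\e))\sigma^2$.

\medskip
\noindent{\bf(iii)} Both $K_T$ and $\mathcal E_\rho$ are symmetric in the two axes, so we may assume that $0<\theta<\pi/2$. Put $\alpha=\pi/2-\theta$, $\rho=\cos2\alpha$ and $\gamma_0=e^{-i\alpha}$. The corresponding point
$$
z_0=(1+\rho)\cos\alpha+i(1-\rho)\sin\alpha
$$
lies on $\partial\mathcal E_\rho$, and the outer normal there is $e^{i\theta}$. For $q_0=\gamma_0^2$ we have $1-\rho q_0=(1-q_0^2)/2$. Since $|q_0|=1$, this gives $B(q_0)=-3$.

Let $\Pi=\{z:\Re(e^{-i\theta}(z-z_0))\ge0\}$. Each $z\in\Pi$ has the form $\gamma^{-1}+\rho\gamma$ with $0<|\gamma|\le1$. On a neighbourhood of $z_0$ in $\Pi$ we have $B(q)\le-2$. On the rest of $\Pi$, $|\gamma|$ is bounded away from one. So for small $\e$, \eqref{eq:expand} gives $\|g\|_2<1$ on all of $\Pi$. By Lemma \ref{lem:out}, the compact set $K_T$ does not meet $\Pi$.
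\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:out}]
Regard \eqref{eq:dyson} as an equation for $(g,t)$ in the real Banach space $L^\infty\times\R$, with parameters $z\in\C$ and $\eta\in\R$. It holds at $(g_0,0)$ when $(z,\eta)=(z_0,0)$. It is smooth near this point, since $1/g_0$ is bounded away from zero. Its derivative in $(g,t)$ there is block diagonal, with blocks $1-g_0^2T$ and $1-\|g_0\|_2^2$. The first block is invertible because $Tg_0^2$ has norm at most $\|g_0\|_2^2<1$ on $L^\infty$.

So there is a smooth local solution, and it satisfies $t=\eta/(1-\av{r^2})$ with $\av{r^2}<1$. For $\eta>0$ it equals $(g_\eta,t_\eta)$, by Fact \ref{ft:dyson}. For $\eta=0$ it satisfies $g=1/(z-Tg)$. This gives $(1-g^2T)\bar\partial g=0$, and hence $\bar\partial g=0$. Thus $p_\eta\to0$ uniformly near $z_0$, and $z_0\notin K_T$ by Fact \ref{ft:reg}.
\end{proof}

\section{Proofs of Theorem \ref{thm:free} and Theorem \ref{thm:eig}}\label{sec:matrices}

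\begin{proof}[Proof of Theorem \ref{thm:free}]
If $\sigma=0$, all forests have the same density in $T$ as in the constant kernel $\rho$. So the limits in \eqref{eq:moments} are the mixed moments of free elliptic elements, as computed in \cite[Section 5]{AB}. Thus {\bf(a)} implies {\bf(b)} and {\bf(c)}. By \eqref{eq:moments},
$$
\vp_n\Big(\big((\bar A_n^{(1)})^2-\rho\big)\big((\bar A_n^{(2)})^2-\rho\big)\Big)\longrightarrow\av{d^2}-\rho^2=\sigma^2,
$$
so {\bf(c)} implies {\bf(a)}. The implications {\bf(b)}$\Rightarrow${\bf(d)}$\Rightarrow${\bf(e)}$\Rightarrow${\bf(f)} follow from the facts in Section \ref{sec:pre}. Theorem \ref{thm:cap} shows that {\bf(f)} implies {\bf(a)}.
\end{proof}

For Theorem \ref{thm:eig} we follow the usual Hermitisation scheme. We quote two results: \cite[Lemma 4.3]{bordenave} and \cite[Theorem 2.8]{bandeira}.

\begin{result}\label{res:herm}
Let $\nu_{n,z}$ be the empirical distribution of the singular values of $\bar A_n-z$. Suppose that for each $z$ it converges weakly in probability to a non-random $\nu_z$, and that $\log$ is uniformly integrable in probability with respect to $(\nu_{n,z})_n$. Then the empirical spectral distribution of $\bar A_n$ converges weakly in probability to the measure $\mu$ with $\int\log|z-\lambda|\,d\mu(\lambda)=\int\log s\,d\nu_z(s)$ for almost every $z$.
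\end{result}

\begin{result}\label{res:free}
Let $X$ be a self-adjoint matrix with jointly Gaussian entries, and let $X^\circ=X-\E X$. Let $\Cov X$ be the covariance matrix of its entries. For $\eta>0$ let $M$ be the matrix Stieltjes transform of the associated free model at $i\eta$, that is, the solution with negative imaginary part of $M^{-1}=i\eta-\E X-\E[X^\circ MX^\circ]$. Then
$$
\|\E(i\eta-X)^{-1}-M\|\le\|\E(X^\circ)^2\|\,\|\Cov X\|\,\eta^{-5}.
$$
\end{result}

\begin{proof}[Proof of Theorem \ref{thm:eig}]
By Fact \ref{ft:compact} and a subsequence argument, we may assume that $T_n\to T$. We show that the empirical spectral distribution converges to $\mu_T$ in probability. Then, with probability tending to one, any given neighbourhoods of the points $b_1$ and $ib_2$ of Theorem \ref{thm:axes} contain eigenvalues, and the theorem follows.

Fix $z$. By \eqref{eq:moments}, $\E\nu_{n,z}$ converges to the distribution of $|e_T-z|$. The $n$ groups $\{a_{ij},a_{ji}:j\le i\}$ are independent, and changing one of them is a perturbation of rank at most two. By interlacing and the bounded differences inequality, $\nu_{n,z}$ converges in probability as well. Its second moment is bounded in expectation. So in order to apply Result \ref{res:herm} we only have to control the small singular values.

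\medskip
\noindent{\it Moderately small singular values.} Let $X=\left(\begin{smallmatrix}0&\bar A_n-z\\\bar A_n^*-\bar z&0\end{smallmatrix}\right)$. The third derivatives of $\frac1{2n}\Tr(i\eta-X)^{-1}$ in the variables of one pair $(a_{ij},a_{ji})$ are $O(n^{-5/2}\eta^{-4})$. Replace the pairs and the diagonal entries, one at a time, by Gaussian ones with the same covariance. This changes the expected normalised trace by $O(n^{-1/2}\eta^{-4})$.

We have $\E(X^\circ)^2=I$ and $\|\Cov X\|\le4/n$. For a diagonal matrix $f$, viewed as a step function,
$$
\E[\bar A_nf\bar A_n^*]=\E[\bar A_n^*f\bar A_n]=\av f,\qquad\E[\bar A_nf\bar A_n]=\E[\bar A_n^*f\bar A_n^*]=T_nf.
$$
So the matrix $M$ of Result \ref{res:free} is given by Fact \ref{ft:dyson} for the kernel $T_n$. Its normalised trace is $-i(t_\eta-\eta)$, which has modulus at most one by Lemma \ref{lem:density}. Therefore, for $\eta\le1$,
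$$
\E\int\frac{\eta}{s^2+\eta^2}\,d\nu_{n,z}(s)\le1+O(n^{-1}\eta^{-5}+n^{-1/2}\eta^{-4}).
$$
It follows that $\E\nu_{n,z}[0,\eta]=O(\max(\eta,n^{-1/8}))$. Hence, for $\eta\le\frac12$,
\begin{equation}\label{eq:moderate}
\E\int_{[n^{-17},\eta]}|\log s|\,d\nu_{n,z}(s)=O\big(\eta|\log\eta|+n^{-1/8}\log n\big).
\end{equation}

\medskip
\noindent{\it The least singular value.} Let $V=A_n-\sqrt nz$. The diagonal entries have densities, so all principal submatrices of $V$ are almost surely invertible. Fix $i\ne j$, and condition on all entries except $a_{ii},a_{jj},a_{ij},a_{ji}$. By the Schur complement formula, the $\{i,j\}$ block of $V^{-1}$ is the inverse of a $2\times2$ matrix with entries $y_{kl}=a_{kl}+c_{kl}$, where the $c_{kl}$ are now constants. Let $D=y_{ii}y_{jj}-y_{ij}y_{ji}$ and $0<\delta\le\frac12$. Outside an event of probability $O(\delta)$ we have
$$
|y_{ii}|\ge\delta,\qquad|D|\ge\delta\max(|y_{ii}|,|y_{jj}|),\qquad|a_{ij}|\le\delta^{-1},
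$$
and, if $c_{ij}\ne0$, also $|y_{ii}y_{jj}/c_{ij}-y_{ji}|\ge\delta$. The first two bounds use the densities of $a_{ii}$ and $a_{jj}$. The last uses the density of $a_{ji}$ and its independence from the diagonal.

Put $L=\max(1,|y_{ii}|,|y_{jj}|)$, so that $|D|\ge\delta^2L$. If $|y_{ij}|\le\delta^{-3}L$, then $|y_{ij}/D|\le\delta^{-5}$. Otherwise $|c_{ij}|\ge|y_{ij}|/2$, and
$$
\Big|\frac D{y_{ij}}\Big|\ge\Big|\frac{y_{ii}y_{jj}}{c_{ij}}-y_{ji}\Big|-\frac{L^2|a_{ij}|}{|y_{ij}c_{ij}|}\ge\delta-2\delta^5\ge\delta^5.
$$
Also $|y_{jj}/D|\le\delta^{-1}$. Thus each entry of $V^{-1}$ has modulus at most $\delta^{-5}$ with probability $1-O(\delta)$. Take $\delta=n^{-3}$ and use a union bound. With probability $1-O(1/n)$, all singular values of $\bar A_n-z$ are at least $n^{-17}$.

Together with \eqref{eq:moderate}, this gives the uniform integrability needed in Result \ref{res:herm}. The limit has the logarithmic potential of $\mu_T$, and so it equals $\mu_T$.
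\end{proof}

\end{document}
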